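# A SHORT PROOF THAT BINARY INFORMATION SYSTEMS FORM A LATTICE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dalkey's theorem says that two information systems with binary hypotheses, a common prior and finitely many observations have a least upper bound, when systems are ordered by their value under all proper scores. I give a self-contained proof from one elementary identity, a known factoring of a maximum of linear forms in two variables. Applied to a pair of systems, the identity constructs the bound. Applied to a score, it characterizes the order. Earlier proofs treat these as two separate problems. The argument needs no comparison theorem for experiments, no separating hyperplane and no calculus.

## Information Systems

An information system (IS) describes what can be learned about an unknown event by observation. The systems considered here are those of the main theorem of [Dalkey, 1987]. Each consists of:

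a. Two hypotheses, $e$ and $\bar e$.

b. A finite set $I$ of observations.

c. A joint distribution $P$ on hypotheses and observations.

All systems share a prior $(\pi,1-\pi)$. Observations of probability zero are ignored.

A score pays $S(r,e)$ or $S(r,\bar e)$ for a reported distribution $r$, according to which hypothesis is true. Its expectation under a distribution $q$ is

$$G(q,r)=q(e)S(r,e)+q(\bar e)S(r,\bar e).$$

The score is *proper* if $G(q,q)\ge G(q,r)$ for all $q,r$. Write $G(q)$ for $G(q,q)$. As usual, $G(q)$ is assumed finite. A payoff of $-\infty$ is allowed on a hypothesis reported to be impossible, with $0\cdot(-\infty)=0$, so the logarithmic score is included. The value of an IS is

$$H(P)=\sum_I P(i)\,G\big(P(\cdot\mid i)\big).$$

By a *list* I mean a finite sequence of vectors in the quadrant $x,y\ge0$. An IS is the same thing as a list with sum $(\pi,1-\pi)$: observation $i$ is the vector $(P(e,i),P(\bar e,i))$. For any list $D$, whatever its sum, define on the quadrant

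$$V_D(x,y)=\sum_{(\alpha,\beta)\in D}\max(\alpha x,\beta y).$$

For an IS, this is the value of a guessing game that pays $x$ for correctly naming $e$, $y$ for correctly naming $\bar e$, and nothing for an error.

Call a function on the quadrant an *envelope* if it is the maximum of finitely many forms $ax+by$ with $a,b\ge0$. Three facts follow directly from the definition of $V$:

a. $V_D$ is an envelope. It is the largest of the sums obtained by choosing one entry from each maximum.

b. The vectors of $D$ add up to $\big(V_D(1,0),V_D(0,1)\big)$.

c. Since $\max(\alpha x,\beta y)$ is symmetric in $(\alpha,\beta)$ and $(x,y)$, any two lists satisfy

$$\sum_{p\in P}V_D(p)=\sum_{d\in D}V_P(d).\qquad(1)$$

Everything rests on the converse of the first fact. (All proofs are in the Appendix.)

**Theorem 1:**
> Every envelope equals $V_D$ for some list $D$.

This is a homogeneous version of the factoring of a max-plus polynomial into linear factors [Cuninghame-Green and Meijer, 1980]. It is proved here by a telescoping sum.

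## Dominance

Write $P\ge Q$ if $H(P)\ge H(Q)$ for every proper score, and identify systems that dominate each other. The common prior is no real restriction. The two scores that ignore the report and pay 1 on a fixed hypothesis are proper, so systems with different priors have no common upper bound.

On a finite set of posteriors, a proper score shifted by a constant gives an envelope. By Theorem 1 it is therefore a list, just as an IS is. Eq. (1) lets the two lists exchange roles, with the following result.

**Corollary 1:**
> For finite IS with binary hypotheses and a common prior, $P\ge Q$ if and only if $V_P\ge V_Q$ throughout the quadrant.

That two-action problems decide dominance for two hypotheses goes back to [Blackwell, 1953]. The decomposition of a score into such problems appears in [Schervish, 1989] and, for finite decision problems, in [de Oliveira, Ishii and Lin, 2026].

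## Logic

The maximum of two envelopes is an envelope. Thus a second use of Theorem 1 gives the least upper bound (*l.u.b.*) on which Dalkey's logic is built.

**Theorem 2:**
> Any two finite IS $P,Q$ with binary hypotheses and a common prior have a l.u.b. $P+Q$ with respect to $\ge$. It is a finite IS, determined by $V_{P+Q}=\max(V_P,V_Q)$.

**Corollary 2:**
> Such $P,Q$ also have a greatest lower bound $P\cdot Q$. Hence the finite binary IS with a given prior form a lattice.

The earlier proofs known to me follow two routes.

The first takes the convex hull of two plane figures representing $P$ and $Q$. It must show that the hull represents an IS, and that inclusion of figures is equivalent to dominance. Dalkey cites his work of 1980 for the link with dominance. Bertschinger and Rauh [2014, Proposition 16] and de Oliveira, Ishii and Lin [2026, Lemma 1] cite Blackwell's Theorem 10. In each case the harder half lies in the citation. The vectors constructed in the Appendix are, up to a change of coordinates, the edges of their hull.

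The second route is the shortest complete one I know, and the closest to this paper. It uses the lattice of distributions under the convex order [Kertz and Rösler, 2000; Müller and Scarsini, 2006]. Let $X$ be the posterior probability of $e$, and put $u_P(t)=\mathbb E(X-t)^+$. One shows that:

a. Expected scores are convex, which connects dominance with the convex order.

b. A convex function is an affine function plus a positive mixture of hinges $(x-t)^+$, so the functions $u_P$ decide the order.

c. The function $\max(u_P,u_Q)$ has the shape and boundary behavior needed to come from a distribution, recovered from its slopes, with mass one and mean $\pi$.

Since $V_P(1-t,t)=t(1-\pi)+u_P(t)$, the formula in Theorem 2 is theirs in other coordinates. The simplification is in the proof. Step (a) disappears, because propriety already exhibits $G$ as a maximum of linear forms. Steps (b) and (c) become the same statement, Theorem 1, because scores and systems are now objects of one kind. There is no affine remainder to carry, and the mass and mean come from evaluating at $(1,0)$ and $(0,1)$. The convex-order papers also treat distributions of infinite support, which lie outside Dalkey's proof and this one.

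## Inference

The proof also computes the conclusion $P+Q$ from the premises $P$ and $Q$. One writes down the forms of $V_P$ and $V_Q$, deletes the superfluous ones, and takes successive differences.

For example, measure probability in tenths and let

$$P=\{(3,1),(2,4)\},\qquad Q=\{(4,2),(1,3)\}.$$

Then

$$\max(V_P,V_Q)=\max(5y,\ 3x+4y,\ 4x+3y,\ 5x).$$

From one form to the next, the rise in the coefficient of $x$ and the fall in the coefficient of $y$ give

$$P+Q=\{(3,1),(1,1),(1,3)\}.$$

Pooling the last two observations returns $P$, and pooling the first two returns $Q$.

Dalkey goes on to interpret $P+Q$ as a joint system with marginals $P$ and $Q$, and to draw a performance guarantee from this. Those statements are separate from his Theorem 2, and are neither used nor reproved here.

## Non-binary Hypotheses

With three or more hypotheses a l.u.b. need not exist [Bertschinger and Rauh, 2014, Theorem 19]. In the present argument, the only step that depends on there being two is Theorem 1, and it fails in three variables. Suppose that, with nonnegative coefficients,

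$$f(x,y,z)=\max(x+y,\ y+z,\ z+x)=\sum_k\max(\alpha_kx,\beta_ky,\gamma_kz).$$

The equality $f(1,1,0)=f(1,0,0)+f(0,1,0)$ forces $\min(\alpha_k,\beta_k)=0$ for each $k$, and likewise for the other two pairs. Each term then has at most one nonzero coefficient, so $f$ is linear. This gives $f(1,1,1)=3$, whereas its value is 2.

# APPENDIX

*Theorem 1.* Every envelope $f$ equals $V_D$ for some list $D$.

*Proof:* Delete forms from the maximum, one at a time, as long as this leaves $f$ unchanged. No remaining form has both coefficients at most those of another. So the forms can be numbered $z_k=a_kx+b_ky$ with

$$a_1<\dots<a_n,\qquad b_1>\dots>b_n.$$

Let $D$ consist of $(a_1,0)$, $(0,b_n)$ and the vectors

$$(\alpha_k,\beta_k)=(a_k-a_{k-1},\ b_{k-1}-b_k),\qquad 2\le k\le n.$$

By homogeneity it suffices to compare $f$ and $V_D$ on the segment $x+y=1$. There each difference $z_k-z_{k-1}=\alpha_kx-\beta_ky$ increases with $x$.

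Suppose that $z_{k-1}\ge z_k\le z_{k+1}$ at some point. Then $z_k\le z_{k-1}$ for all smaller $x$, and $z_k\le z_{k+1}$ for all larger $x$, so $z_k$ could have been deleted. Hence at each point the sequence $z_1,\dots,z_n$ rises to a peak $z_j$ and does not rise again.

At that point, $\max(\alpha_kx,\beta_ky)$ is therefore $\alpha_kx$ for $k\le j$ and $\beta_ky$ for $k>j$. The sum telescopes:

$$V_D=\Big(a_1+\sum_{k=2}^{j}\alpha_k\Big)x+\Big(b_n+\sum_{k=j+1}^{n}\beta_k\Big)y=a_jx+b_jy=f.\qquad\blacksquare$$

*Corollary 1.* For finite binary IS with a common prior, $P\ge Q$ if and only if $V_P\ge V_Q$.

*Proof:* Fix $x,y\ge0$. Score a report $r$ by playing the guessing game, naming $e$ when $r(e)x\ge r(\bar e)y$ and $\bar e$ otherwise. Then $G(q,r)$ is either $q(e)x$ or $q(\bar e)y$, and $G(q,q)$ is the larger of the two. So this score is proper, and $H(P)=V_P(x,y)$. Thus $P\ge Q$ implies $V_P\ge V_Q$.

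Conversely, let $V_P\ge V_Q$ and let $S$ be a proper score. Let $T$ be the finite set of posteriors of $P$ and $Q$. Adding a constant to $S$ changes $H(P)$ and $H(Q)$ equally, so we may assume that the payoffs of reports in $T$ are nonnegative.\* By Theorem 1 there is a list $D$ with

$$V_D(x,y)=\max_{r\in T}\big(S(r,e)\,x+S(r,\bar e)\,y\big).$$

Propriety says that $V_D(q)=G(q)$ for $q\in T$. Each vector of $P$ is $P(i)$ times its posterior, and $V_D$ is homogeneous, so $H(P)=\sum_{p\in P}V_D(p)$. The same holds for $Q$. By Eq. (1),

$$H(P)=\sum_{d\in D}V_P(d)\ \ge\ \sum_{d\in D}V_Q(d)=H(Q).\qquad\blacksquare$$

\* First replace any payoff $-\infty$ by $-N$. Such a payoff occurs only when $r$ gives that hypothesis probability zero, so no $G(r)$ changes. Every other $q\in T$ gives that hypothesis positive probability, so $G(q,r)\le G(q)$ still holds on $T$ for large $N$.

*Theorem 2.* Finite binary IS $P,Q$ with a common prior have a l.u.b.

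*Proof:* Since $\max(V_P,V_Q)$ is an envelope, Theorem 1 gives a list $J$ with $V_J=\max(V_P,V_Q)$. Evaluating at $(1,0)$ and $(0,1)$ shows that $J$ has sum $(\pi,1-\pi)$, so $J$ is an IS. By Corollary 1, for every IS $R$,

$$R\ge P\ \text{ and }\ R\ge Q\iff V_R\ge\max(V_P,V_Q)\iff R\ge J.$$

Taking $R=J$ shows that $J$ is an upper bound, and the equivalence shows that it is the least. $\blacksquare$

*Corollary 2.* Such $P,Q$ have a greatest lower bound.

*Proof:* Let $M$ be the set of $(a,b)\ge0$ for which $ax+by$ lies below both $V_P$ and $V_Q$ on the quadrant. It suffices to impose this at the ends of the segment $x+y=1$ and at the finitely many corners of $V_P$ and $V_Q$ on it. So $M$ is a polygon, possibly degenerate. It lies in $[0,\pi]\times[0,1-\pi]$ and contains $(\pi,0)$ and $(0,1-\pi)$.

The maximum of $ax+by$ over $M$ is attained at a vertex, so it is an envelope, equal to $V_L$ for some list $L$. Evaluating at $(1,0)$ and $(0,1)$ shows that $L$ is an IS. By Corollary 1, $L\le P$ and $L\le Q$. If $R$ is any lower bound, every form of the envelope $V_R$ has its coefficients in $M$. Hence $V_R\le V_L$, and $R\le L$. $\blacksquare$

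## References

Bertschinger, N. and Rauh, J. (2014). The Blackwell relation defines no lattice. arXiv:1401.3146.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 265–272.

Cuninghame-Green, R. A. and Meijer, P. F. J. (1980). An algebra for piecewise-linear minimax problems. *Discrete Applied Mathematics* 2, 267–294.

Dalkey, N. C. (1987). The inductive logic of information systems. *Third Workshop on Uncertainty in Artificial Intelligence*. Posted on arXiv, April 2013.

de Oliveira, H., Ishii, Y. and Lin, X. (2026). Robust aggregation of correlated information. arXiv:2106.00088, version of September 2026.

Kertz, R. P. and Rösler, U. (2000). Complete lattices of probability measures with applications to martingale theory. In *Game Theory, Optimal Stopping, Probability and Statistics*, IMS Lecture Notes–Monograph Series 35.

Müller, A. and Scarsini, M. (2006). Stochastic order relations and lattices of probability measures. *SIAM Journal on Optimization* 16, 1024–1043.

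Schervish, M. J. (1989). A general method for comparing probability assessors. *Annals of Statistics* 17, 1856–1879.
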